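# A short convergence proof for randomized block Kaczmarz phase retrieval with heavy ball momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Duan, Zhang, Zhang and Wang on the randomized block Kaczmarz method with heavy ball momentum (RBK-HB). The theorem concerns normalized measurements, relaxation factor one and a small momentum parameter. It states that, under local restricted strong convexity, the method started at rest near a solution converges linearly with high probability. Our proof consists of one convexity estimate for an energy and one application of Markov's inequality, with no two-term recurrence, stopping time or maximal inequality. It keeps the original rate and parameter range and gives a smaller failure probability. It also applies when the assumption and the error are both taken up to a global phase.

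**Keywords:** Phase retrieval; randomized block Kaczmarz; heavy ball momentum; Lyapunov function.

## 1. Introduction

Let $\mathbb F$ be $\mathbb C$ or $\mathbb R$. In phase retrieval, one knows vectors $a_1,\dots,a_m\in\mathbb F^n$ and the intensities

$$y_i=|a_i^*x|^2,\qquad i=1,\dots,m,$$

and seeks the signal $x\in\mathbb F^n$.

Kaczmarz's method [1] solves a linear system by projecting onto one equation at a time. Wei [2] adapted it to intensities by borrowing the missing phase from the current iterate. Local linear convergence for random measurements was studied in [3,4] for real signals and in [5,6] for complex signals.

Duan, Zhang, Zhang and Wang [7] average several projections and add Polyak's heavy ball term [8]. Their convergence argument derives a two-term recurrence for the squared error and solves it with a lemma of Loizou and Richtárik [9]. It then refers to the stopping time argument of Tan and Vershynin [3] to keep the iterates near the solution.

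We prove their theorem (see Theorem 1) by following a single quantity, the squared error plus a multiple of the squared last step. With a suitable multiple, it equals the squared error at the start and, near the solution, contracts in expectation by the factor $q$ of [7]. After rescaling and capping at one, its expectation never increases, wherever the iterates go. Markov's inequality then gives the result.

The ingredients have precedents. The estimate for a single projection is that of [5, Theorem 3.1] and [6, Theorem 2]. Energies with a kinetic term are standard for momentum methods; Gess and Kassing [10] use one, with an additional cross term, in a local stochastic analysis of smooth losses. Capping is a variant of the classical device of stopping a stochastic Lyapunov function at a level set [11]. Our contribution is the choice of energy and the resulting short proof, which invokes none of these results.

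## 2. The RBK-HB method and the convexity assumption

Throughout, $\|a_i\|=1$ for every $i$. Write $\operatorname{ph}(w)=w/|w|$ for $w\ne0$, and $\operatorname{ph}(0)=1$. The Kaczmarz step for the $i$-th equation sends $u$ to $u-g_i(u)$, where

$$g_i(u)=\big(a_i^*u-\sqrt{y_i}\,\operatorname{ph}(a_i^*u)\big)a_i. \tag{1}$$

The method of [7] is recalled in Algorithm 1. We make explicit two conventions of the proof in [7]: the relaxation factor is one, and the initial momentum is zero.

> **Algorithm 1** RBK-HB [7]
>
> **Input:** $x_0$, block size $\eta\ge1$, momentum parameter $\beta$. Set $x_{-1}=x_0$.
>
> **For** $j=0,1,\dots$ **do**
>
> Draw a block $\gamma_j$ of $\eta$ indices uniformly from $\{1,\dots,m\}$, with or without replacement, independently of the past.
>
> Set $x_{j+1}=x_j-\frac1\eta\sum_{i\in\gamma_j}g_i(x_j)+\beta(x_j-x_{j-1})$.
>
> **End for**

In this notation, the loss $f(u)=\frac1m\sum_i(|a_i^*u|-\sqrt{y_i})^2$ and its derivative in the direction $v$ are

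$$f(u)=\frac1m\sum_{i=1}^m\|g_i(u)\|^2,\qquad f'_v(u)=\frac2m\sum_{i=1}^m\operatorname{Re}\big(v^*g_i(u)\big). \tag{2}$$

Where $f$ is not differentiable, we take (2) as the definition of $f'_v$. Section 4.2 shows that this does not strengthen the hypothesis of [7].

Let $S$ be either the point $\{x\}$ or the orbit $\{\omega x:\omega\in\mathbb F,\ |\omega|=1\}$, and put $d(u)=\min_{z\in S}\|u-z\|$. *Local restricted strong convexity*, with constants $L,c_0>0$, means that

$$f(u)+f'_{z-u}(u)+\frac Ln\|u-z\|^2\le f(z)=0\quad\text{whenever } z\in S \text{ and } \|u-z\|=d(u)<c_0. \tag{3}$$

The choice $S=\{x\}$ gives the assumption of [6,7], and the orbit gives that of [5]. One proof covers both.

## 3. Main convergence result

**Theorem 1** Suppose that $\|a_i\|=1$ for all $i$ and that (3) holds. Run Algorithm 1 from a point with $d(x_0)\le c_0\sqrt{\delta_1}$, where $0\le\delta_1\le1$, and with $0<\beta<\min\{\frac L{4n\eta},\frac12\}$. Put

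$$b_1=\frac{1-\frac L{\eta n}+\beta}{1-2\beta},\qquad b_2=\frac\beta{1-2\beta},\qquad q=\frac{b_1+\sqrt{b_1^2+4b_2}}2.$$

Then $0<q<1$, and for every $k\ge0$ and $\varepsilon>0$,

$$P\big(d(x_k)^2\le\varepsilon\,d(x_0)^2\big)\ \ge\ 1-\max\Big\{\delta_1,\frac{q^k}\varepsilon\Big\}. \tag{4}$$

Theorem 1 of [7] is the case $S=\{x\}$, $\delta_1\le\frac12$, with the same $q$ and the smaller lower bound $1-\delta_1-2q^k(1+\delta)/\varepsilon$, where $\delta=q-b_1>0$.

Note that $q$ is the positive solution of $q=b_1+b_2/q$. Define the energy

$$V_j=d(x_j)^2+c\,\|x_j-x_{j-1}\|^2,\qquad c=\beta+\frac\beta q.$$

With this weight, the equation for $q$ reads

$$1-\frac L{\eta n}+c=(1-2\beta)q. \tag{5}$$

Let $E_j$ denote expectation given $\gamma_0,\dots,\gamma_{j-1}$.

**Lemma 1** Under the assumptions of Theorem 1, $E_jV_{j+1}\le qV_j$ whenever $d(x_j)<c_0$.

***Proof.*** Let $d(u)<c_0$, let $z\in S$ be nearest to $u$, and write $e=u-z$ and $g_i=g_i(u)$. By (1), $\|g_i\|=\big||a_i^*u|-|a_i^*z|\big|\le\|e\|$. By (2) and (3),

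$$\frac1m\sum_{i=1}^m\|e-g_i\|^2=\|e\|^2+f'_{z-u}(u)+f(u)\le\Big(1-\frac Ln\Big)\|e\|^2. \tag{6}$$

Any such $u$ outside $S$ shows that $L\le n$.

Now take $u=x_j$ and $v=x_j-x_{j-1}$. Convexity of $\|\cdot\|^2$, with weights $(1-\beta)/\eta$ and $\beta$, gives for any vectors $s_i$

$$\Big\|\frac1\eta\sum_{i\in\gamma_j}s_i+\beta v\Big\|^2\le\frac1{(1-\beta)\eta}\sum_{i\in\gamma_j}\|s_i\|^2+\beta\|v\|^2.$$

The vector on the left is $x_{j+1}-z$ when $s_i=e-g_i$, and it is $x_{j+1}-x_j$ when $s_i=-g_i$. Add the first bound to $c$ times the second and average over the block. Using $d(x_{j+1})\le\|x_{j+1}-z\|$, (6) and $\|g_i\|\le\|e\|$, we get

$$E_jV_{j+1}\le\frac{1-\frac Ln+c}{1-\beta}\,\|e\|^2+\beta(1+c)\|v\|^2. \tag{7}$$

By (5), $c\le1-\frac Ln+c\le(1-\beta)q$. Hence the first coefficient in (7) is at most $q$, and the second is at most $\beta(1+q)=qc$. ∎

***Proof of Theorem 1.*** The bound on $\beta$ gives $b_1+b_2<1$. Thus $q<1$, since $q\ge1$ would imply $q=b_1+b_2/q<1$.

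We have $V_0=d(x_0)^2$. If $V_0=0$, every $g_i(x_0)$ vanishes and the iterates never move, so (4) holds. Otherwise fix $k$ and $\varepsilon$, and set

$$p=\max\Big\{\delta_1,\frac{q^k}\varepsilon\Big\},\qquad M_j=\min\Big\{1,\frac{p\,V_j}{q^jV_0}\Big\}.$$

Then $E_jM_{j+1}\le M_j$ for every $j$. This is trivial if $M_j=1$. If $M_j<1$, then $d(x_j)^2\le V_j<V_0/p\le c_0^2$, and Lemma 1 gives

$$E_jM_{j+1}\le\frac{p\,E_jV_{j+1}}{q^{j+1}V_0}\le M_j.$$

By Markov's inequality, $P(M_k=1)\le EM_k\le M_0\le p$. On the complementary event,

$$d(x_k)^2\le V_k<q^kV_0/p\le\varepsilon\,d(x_0)^2.$$

This proves (4). ∎

## 4. Remarks

The proof above does not depend on this section.

### 4.1 The global phase.

If $\mathbb F=\mathbb C$ and $x\ne0$, condition (3) cannot hold with $S=\{x\}$. Indeed, every $g_i$ vanishes at $u=\omega x$ when $|\omega|=1$, so (3) fails for $\omega\ne1$ close to $1$. This is why Theorem 1 includes the orbit as well as the literal statement of [7].

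For the orbit, Huang and Wang [5, Theorem 3.2] establish the condition with high probability for $m\ge Cn$ independent uniform unit vectors, where $C$ is an absolute constant. Over $\mathbb R$, the choice $S=\{x\}$ is meaningful as it stands. For example, (3) holds for some $L,c_0>0$ if the $a_i$ span $\mathbb R^n$ and all $y_i>0$, because $f$ is then a positive definite quadratic form in $u-x$ near $x$.

### 4.2 Points where the loss is not differentiable.

Call $u$ *regular* if $a_i^*u\ne0$ whenever $y_i>0$. At such points (2) is the ordinary directional derivative. It suffices to assume (3) at regular points, provided that $S=\{x\}$ or $c_0\le\|x\|$.

To see this, take $u,z$ as in (3) and put $u_t=u-tz$. For small $t>0$, the point $u_t$ is regular, $d(u_t)<c_0$, and $z$ is still nearest to it. For the orbit, the last claim holds because $z^*u>0$.

As $t\downarrow0$, we have $f(u_t)\to f(u)$, and $g_i(u_t)\to g_i(u)$ unless $a_i^*u=0<y_i$. In that case $g_i(u_t)\to(a_i^*z)a_i$, so

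$$\operatorname{Re}\big((z-u_t)^*g_i(u_t)\big)\to y_i\ge\operatorname{Re}\big((z-u)^*g_i(u)\big).$$

Thus (3) at $u_t$ implies (3) at $u$, whichever unit scalar is chosen for $\operatorname{ph}(0)$.

### 4.3 Comparison with the earlier argument.

The argument of [3], cited in [7], bounds the probability of leaving the ball by a maximal inequality. It bounds the error separately, conditionally on never leaving. The variable $M_j$ does both jobs at once, which is why (4) contains a maximum instead of a sum.

That argument also needs the stopped squared error to be a supermartingale, and this can fail with momentum. If $x_j=x\ne x_{j-1}$, the error is zero at time $j$, while $x_{j+1}-x=\beta(x_j-x_{j-1})\ne0$. The kinetic term in $V_j$ accounts for this effect.

Finally, the factor $\eta$ in the constants was used only through $L/(\eta n)\le L/n$. For every block size, Theorem 1 therefore remains true with $\eta$ replaced by $1$ in $b_1$ and in the bound on $\beta$. Like the theorem of [7], it guarantees convergence for small momentum and does not assert acceleration.
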